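# Linear Index Coding in Hierarchical Cellular Networks With Any Number of Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cellular index coding problem, each message is stored at a set of senders and each receiver hears a set of senders. For two senders, the binary field, and one receiver per message, Kim and No determined the optimal scalar linear codelength by a minimization over enlarged fitting matrices. We allow any number of senders, any finite field, and arbitrary demands, provided that the network is *hierarchical*: any two of these sets are nested or disjoint. Every two-sender network is hierarchical. We characterize all achievable tuples of scalar linear sub-codelengths by explicit rank inequalities on the ordinary single-sender fitting matrix. For hierarchical networks with one receiver per message, we also give a polynomial-time test of whether any code, linear or not, beats uncoded transmission, and determine the best saving up to logarithmic factors. If two sets may overlap without being nested, no rank formula of this kind exists, and deciding whether a scalar linear code saves one transmission is NP-complete, already for three senders.

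## I. Introduction

Index coding, which goes back to Birk and Kol [1], uses the side information of receivers to shorten a broadcast. For one sender, the optimal scalar linear codelength is the minimum rank of a fitting matrix [2], which is NP-hard to compute [3]. The saving over uncoded transmission was approximated through cycle packings in [4].

Multiple senders were introduced in [5]. For receivers that hear every sender, the optimal linear codelength was expressed as a rank minimization in [6], and evaluated for special two-sender classes in [7]. Kim and No [8, Theorem 1] characterized it by a fitting matrix with one block per sender. A hypergraph formulation was given later in [9].

Kim and No also considered cellular networks, where a receiver may hear only some senders. Their Theorem 5 gives the optimal linear codelength as the minimum of $\dim(V_1+V_2+V_3)+\dim(V_1\cap V_2)$, where the $V_j$ are the column spaces of three blocks of an enlarged fitting matrix. It assumes two senders, the binary field, and one receiver per message. Even in that setting, they left open the general condition under which coding saves a transmission.

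Larger networks may have several tiers. For instance, a message may be stored at one base station, at all stations of a site, or at all sites of a region, and reception may be organized in the same way. We call such networks hierarchical. Our results are as follows.

1. For every hierarchical network, Theorem 1 determines all achievable tuples of scalar linear sub-codelengths. It removes the three assumptions of [8, Theorem 5] within this class. It also eliminates all auxiliary matrix entries from that theorem, and from [8, Theorem 1] when the storage is hierarchical.
2. For hierarchical networks with one receiver per message, Theorem 2 characterizes when coding helps, including nonlinear coding. This answers the question left in [8]. Theorem 3 estimates the largest saving.
3. Theorem 4 shows that neither a formula of the type in Theorem 1 nor the equivalence in Theorem 2 survives if two sets may overlap without being nested.

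Matrix factorizations with prescribed supports also occur in network function computation [10], [11] and in sparse factorization [12]. The closest earlier converse is the strong partition bound of [10], stated for linear functions in [11, Theorem 2]. For a fixed fitting matrix, it gives the case of our bound on the total codelength in which all receivers hear all senders and the hierarchy has two levels.

Section II formulates the problem, and Section III proves the main theorem. Section IV studies the saving over uncoded transmission. Section V treats networks that are not hierarchical, and Section VI concludes.

## II. Preliminary

### A. Notations

Write $[n]=\{1,\dots,n\}$. The submatrix of $F$ with rows $P$ and columns $Q$ is $F[P,Q]$, and $*$ stands for all rows or all columns. Rank is denoted by $\operatorname{rk}$, and an empty matrix has rank zero. We write $x_P$ for a subvector, $\overline P$ for the complement of $P$, and $e_i$ for a standard basis column. Entropies refer to independent uniform messages, each of entropy one.

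### B. Problem Formulation

The set of senders is $S=[K]$. For $i\in[n]$, the message $x_i$ is stored at a nonempty set $S_i\subseteq S$. Receiver $k\in[m]$ hears the senders in $T_k\subseteq S$, knows $x_{\mathcal X_k}$, and wants $x_{f(k)}$, where $f(k)\notin\mathcal X_k$. We assume

$$S_i\cap T_k\neq\emptyset\qquad\text{for all } i\in\mathcal X_k\cup\{f(k)\}. \tag{1}$$

For $i=f(k)$, this is necessary for decoding. Side information violating (1) does not affect anything the receiver hears, so it can be discarded, as in [8, Proposition 2].

**Definition 1.** In an *index code* over a finite alphabet $\mathbb A$ with $|\mathbb A|\ge2$, each sender $s$ transmits a function $Y_s\in\mathcal Y_s$ of its stored messages. Each receiver $k$ must recover $x_{f(k)}$ from $(Y_{T_k},x_{\mathcal X_k})$ for every $x\in\mathbb A^n$. The *sub-codelengths* are $N_s=\log_{|\mathbb A|}|\mathcal Y_s|$, and the *codelength* is their sum.

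The code is *linear* if $\mathbb A=\mathbb F_q$ and the encoders are linear maps into $\mathbb F_q^{N_s}$. It is *vector linear* if $\mathbb A=\mathbb F_q^t$ and the encoders are $\mathbb F_q$-linear. Let $N^q_{\rm opt}$ be the least codelength of a linear code, and let $N^*$ be the infimum over all codes and alphabets.

**Definition 2.** A *hierarchy* is a family $\mathcal A$ of nonempty subsets of $S$, called *clusters*, that contains $S$ and all singletons and in which any two members are nested or disjoint. The network is *hierarchical* if all $S_i$ and $T_k$ belong to one hierarchy.

There are at most $2K-1$ clusters. The maximal clusters properly contained in a nonsingleton cluster partition it, and are called its *children*. Every network with $K\le2$ is hierarchical.

**Definition 3.** A *fitting matrix* is a matrix $F\in\mathbb F_q^{n\times m}$ with $F_{f(k),k}=1$ and with $F_{i,k}=0$ for $i\notin\mathcal X_k\cup\{f(k)\}$. A *splitting* of $F$ is a decomposition $F=\sum_sF^{(s)}$ in which $F^{(s)}_{i,k}=0$ unless $s\in S_i\cap T_k$.

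Thus $F$ is the ordinary single-sender fitting matrix. The next lemma is a routine adaptation of the arguments of [2] and [8, Theorem 1].

**Lemma 1.** In any network, a linear code with sub-codelengths $N_1,\dots,N_K$ exists if and only if some fitting matrix has a splitting with $\operatorname{rk}F^{(s)}\le N_s$ for all $s$.

*Proof:* Given a splitting, sender $s$ transmits the products of $x$ with $N_s$ columns spanning the column space of $F^{(s)}$. Receiver $k$ computes $(xF)_k=\sum_{s\in T_k}(xF^{(s)})_k$ and removes its side information.

Conversely, let $\mathcal V_s\subseteq\mathbb F_q^n$ be spanned by the encoding columns of sender $s$. Then $e_{f(k)}$ lies in
$$\sum_{s\in T_k}\mathcal V_s+\operatorname{span}\{e_i:i\in\mathcal X_k\}.$$
Otherwise, some $x$ with $x_{f(k)}\ne0$ annihilates this space, and receiver $k$ cannot distinguish $x$ from $0$. Write $e_{f(k)}$ as such a sum. Take its term in $\mathcal V_s$ as column $k$ of $F^{(s)}$, using zero for $s\notin T_k$. ∎

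## III. Encoding Procedure for Hierarchical Networks

Fix a hierarchy $\mathcal A$ containing all $S_i$ and $T_k$. We now solve the optimization over splittings exactly. For a cluster $A$, put
$$P_A=\{i:S_i\subseteq A\},\qquad P_A^-=\{i:S_i\subsetneq A\},$$
$$Q_A=\{k:T_k\subseteq A\},\qquad Q_A^-=\{k:T_k\subsetneq A\}.$$

**Definition 4.** For a fitting matrix $F$, let
$$\lambda(P,Q)=\operatorname{rk}F[P,*]+\operatorname{rk}F[*,Q]-\operatorname{rk}F[P,Q],$$
$$d_A(F)=\lambda(P_A,Q_A)-\lambda(P_A^-,Q_A^-),\qquad \mu_A(F)=\sum_{B\subseteq A}d_B(F).$$
Sums over $B\subseteq A$ range over clusters. We omit $F$ when it is clear.

A second expression for $\mu_A$ will be useful. Put
$$\alpha_B=\operatorname{rk}F[P_B,*]-\operatorname{rk}F[P_B^-,*],\qquad \beta_B=\operatorname{rk}F[*,Q_B]-\operatorname{rk}F[*,Q_B^-].$$
By (1), the matrix $F[P_B^-,Q_B^-]$ is block diagonal, with one block $F[P_C,Q_C]$ for each child $C$ of $B$. The corresponding ranks telescope, so

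$$\mu_A=\sum_{B\subseteq A}(\alpha_B+\beta_B)-\operatorname{rk}F[P_A,Q_A]. \tag{2}$$

We need a block rank identity of Marsaglia and Styan [13], whose short proof we include.

**Lemma 2.** For a block matrix $\begin{pmatrix}U&V\\W&X\end{pmatrix}$, choose $U^+$ with $UU^+U=U$. Let $\mathcal L$ consist of the rows $u$ such that $uW$ is in the row space of $U$. Let $\mathcal R$ consist of the columns $v$ such that $Vv$ is in the column space of $U$. Then
$$\operatorname{rk}\begin{pmatrix}U&V\\W&X\end{pmatrix}=\operatorname{rk}\begin{pmatrix}U&V\end{pmatrix}+\operatorname{rk}\begin{pmatrix}U\\W\end{pmatrix}-\operatorname{rk}U+\rho,$$
where $\rho$ is the rank of the bilinear form $u(X-WU^+V)v$ on $\mathcal L\times\mathcal R$.

*Proof:* If $uW=u'U$ and $Vv=Uv'$, then $uWU^+Vv=u'Uv'$. Hence the form does not depend on the choice of $U^+$.

Change bases so that $U=\operatorname{diag}(I,0)$, and write $V=\binom{V'}{V''}$ and $W=(W'\ \ W'')$ accordingly. Then $\mathcal L$ is the left kernel of $W''$, and $\mathcal R$ is the kernel of $V''$. Elimination with $I$ shows that the rank of the block matrix is
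$$\operatorname{rk}U+\operatorname{rk}\begin{pmatrix}0&V''\\W''&X-W'V'\end{pmatrix}.$$
In bases extending bases of $\mathcal L$ and $\mathcal R$, the blocks $V''$ and $W''$ eliminate all entries of $X-W'V'$ outside $\mathcal L\times\mathcal R$. The total rank is therefore $\operatorname{rk}U+\operatorname{rk}V''+\operatorname{rk}W''+\rho$. Finally, $\operatorname{rk}(U\ \ V)=\operatorname{rk}U+\operatorname{rk}V''$, and similarly for $W''$. ∎

The choice $X=WU^+V$ gives $\rho=0$. Thus $\lambda(P,Q)$ is the least rank of a matrix that agrees with $F$ on all rows in $P$ and all columns in $Q$. In particular, $\lambda$ is monotone and $d_A\ge0$.

**Theorem 1.** Consider a hierarchical network and any finite field $\mathbb F_q$. Nonnegative integers $N_1,\dots,N_K$ are the sub-codelengths of a linear code if and only if some fitting matrix $F$ satisfies

$$\sum_{s\in A}N_s\ge\mu_A(F)\qquad\text{for every }A\in\mathcal A. \tag{3}$$

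Consequently,

$$N^q_{\rm opt}=\min_F\sum_{A\in\mathcal A}\big[\lambda(P_A,Q_A)-\lambda(P_A^-,Q_A^-)\big]. \tag{4}$$

*Proof:* Formula (4) follows from the first assertion. Indeed, assigning $d_A$ transmissions to one sender of $A$, for every $A$, satisfies (3) with total $\mu_S$.

*Necessity:* Let $F$ be obtained from the code as in Lemma 1, and put $z=xF$. Each $z_k$ is a function of $Y_{T_k}$. We prove the following by induction on the cluster $A$:

$$\sum_{s\in A}H(Y_s)\ge\sum_{B\subseteq A}\beta_B+H(Y_A\mid z_{Q_A}), \tag{5}$$

$$H(Y_A\mid x_{\overline{P_A}})\ge\sum_{B\subseteq A}\alpha_B. \tag{6}$$

Since $Y_A$ determines $z_{Q_A}$,
$$H(Y_A\mid z_{Q_A^-})=\beta_A+H(Y_A\mid z_{Q_A}).$$
This is (5) for a singleton. If $A$ has children $A_j$, add their inequalities (5), and use this identity together with
$$\sum_jH(Y_{A_j}\mid z_{Q_{A_j}})\ge H(Y_A\mid z_{Q_A^-}).$$

For (6), note that senders outside $A$ store no message in $P_A$. Hence $(Y_A,x_{\overline{P_A}})$ determines all transmissions, and therefore $z$. With $E=P_A\setminus P_A^-$, this gives
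$$H(Y_A\mid x_{\overline{P_A}})-H(Y_A\mid x_{\overline{P_A^-}})=I(Y_A;x_E\mid x_{\overline{P_A}})\ge I(z;x_E\mid x_{\overline{P_A}})=\alpha_A.$$
For a singleton, the subtracted entropy is zero. Otherwise, once $x_{\overline{P_A^-}}$ is fixed, each $Y_{A_j}$ depends only on $x_{P_{A_j}}$. These groups of messages are independent, so the subtracted entropy equals $\sum_jH(Y_{A_j}\mid x_{\overline{P_{A_j}}})$. Induction gives (6).

Finally,
$$H(Y_A\mid z_{Q_A})\ge H(Y_A\mid z_{Q_A},x_{\overline{P_A}})=H(Y_A\mid x_{\overline{P_A}})-\operatorname{rk}F[P_A,Q_A].$$
Combining this with (2), (5), (6), and $N_s\ge H(Y_s)$ yields (3).

*Sufficiency:* Let $F$ be any matrix whose rows and columns have labels $S_i,T_k\in\mathcal A$, with $F_{i,k}=0$ whenever $S_i\cap T_k=\emptyset$. We show by induction on $K$ that (3) gives a splitting with $\operatorname{rk}F^{(s)}\le N_s$. Lemma 1 then gives the code.

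For $K=1$, we have $\mu_S=\operatorname{rk}F$. For $K>1$, let $A_1,\dots,A_h$ be the children of $S$. Group the rows and columns by these children, placing those labeled $S$ last:
$$F=\begin{pmatrix}U_1&&&V_1\\&\ddots&&\vdots\\&&U_h&V_h\\W_1&\cdots&W_h&X\end{pmatrix}.$$
We must divide $X$ among the children.

Let $\mathcal L_j,\mathcal R_j$ be the spaces of Lemma 2 for $U_j,V_j,W_j$. For $F$ itself, with $U=\operatorname{diag}(U_1,\dots,U_h)$, the spaces are $\mathcal L=\bigcap_j\mathcal L_j$ and $\mathcal R=\bigcap_j\mathcal R_j$. Hence
$$X'=X-\sum_jW_jU_j^+V_j$$
has rank $\operatorname{rk}F-\lambda(P_S^-,Q_S^-)=d_S$ on $\mathcal L\times\mathcal R$.

Put $\epsilon_j=\sum_{s\in A_j}N_s-\mu_{A_j}$. By (3), these integers are nonnegative and their sum is at least $d_S$. A bilinear form of rank $d_S$ is a sum of $d_S$ products of linear forms, and linear forms extend from subspaces. We can therefore choose matrices $D_j$ with $\operatorname{rk}D_j\le\epsilon_j$ such that $\Delta=X'-\sum_jD_j$ vanishes on $\mathcal L\times\mathcal R$.

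The remainder $\Delta$ can be divided at no cost in rank. Let
$$\mathcal E_j=\operatorname{span}\{vu:u\in\mathcal L_j,\ v\in\mathcal R_j\}.$$
This is the space of matrices with all rows in $\mathcal L_j$ and all columns in $\mathcal R_j$. Thus $\bigcap_j\mathcal E_j$ is spanned by the matrices $vu$ with $u\in\mathcal L$ and $v\in\mathcal R$. Since $u\Delta v=\operatorname{tr}(\Delta vu)$, taking annihilators under the trace pairing gives
$$\Delta\in\Big(\bigcap_j\mathcal E_j\Big)^\perp=\sum_j\mathcal E_j^\perp.$$
Write $\Delta=\sum_j\Delta_j$, where $\Delta_j$ vanishes on $\mathcal L_j\times\mathcal R_j$, and define
$$F_j=\begin{pmatrix}U_j&V_j\\W_j&W_jU_j^+V_j+D_j+\Delta_j\end{pmatrix}.$$
After padding with zeros, these matrices sum to $F$. By Lemma 2,
$$\operatorname{rk}F_j\le\lambda(P_{A_j},Q_{A_j})+\epsilon_j.$$

Regard $F_j$ as a matrix for the sender set $A_j$, replacing the label $S$ by $A_j$. Every row or column whose label is properly contained in $A_j$ is the same as in $F$, apart from deleted zeros. Hence $\mu_B(F_j)=\mu_B(F)$ for $B\subsetneq A_j$. In $\mu_{A_j}$, only the term $\lambda(P_{A_j},Q_{A_j})$ changes, and it becomes $\operatorname{rk}F_j$. Therefore
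$$\mu_{A_j}(F_j)\le\mu_{A_j}(F)+\epsilon_j=\sum_{s\in A_j}N_s.$$
By induction, each $F_j$ has the required splitting among the senders in $A_j$. Together they split $F$. ∎

The proof constructs the code from $F$ by Gaussian elimination, with no condition on the field size. For two senders, the formula is particularly short.

**Corollary 1.** Let $K=2$. For $s=1,2$, let $\mathrm{Row}_s$ be spanned by the rows of $F$ of the messages stored only at sender $s$. Let $\mathrm{Col}_s$ be spanned by the columns of the receivers that hear only sender $s$. Then
$$N^q_{\rm opt}=\min_F\big[\operatorname{rk}F+\dim(\mathrm{Row}_1\cap\mathrm{Row}_2)+\dim(\mathrm{Col}_1\cap\mathrm{Col}_2)\big].$$

*Proof:* We have $\sum_B\alpha_B=\operatorname{rk}F+\dim(\mathrm{Row}_1\cap\mathrm{Row}_2)$, and likewise for $\sum_B\beta_B$. Apply (2) and (4). ∎

**Example 1.** Suppose that two receivers know each other's messages, and take the $2\times2$ all-one fitting matrix. If the messages are stored only at different senders, the row term adds one transmission. If the receivers hear only different senders, the column term adds one.

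**Remark 1.** The search in (4) has $\sum_k|\mathcal X_k|$ free entries, regardless of $K$. The matrix of [8, Theorem 1 and Corollary 1] has $m\sum_i(|S_i|-1)$ further free entries. That of [8, Theorem 5] has $n_cm_c$ further entries, where $n_c$ messages are stored at both senders and $m_c$ receivers hear both. For $m=n$, side information sets of bounded size, and $n_c,m_c=\Theta(n)$, the search space shrinks from $2^{\Theta(n^2)}$ to $2^{O(n)}$ over $\mathbb F_2$. The minimization remains NP-hard, since it includes the single-sender problem.

## IV. Properties of the Optimal Codelength

In this section the network is hierarchical, $m=n$, and $f(i)=i$. Uncoded transmission has codelength $n$. The side information graph $\mathcal G$ has an edge $i\to j$ when $j\in\mathcal X_i$, with (1) in force. Paths and cycles are directed, and a path may consist of one node.

### A. When Coding Reduces the Codelength

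**Definition 5.** A cycle $Z$ is *storage-anchored* if there is a path from some node $p$ to $Z$ such that $S_i\subseteq S_p$ for all nodes $i$ of the path and of $Z$. It is *coverage-anchored* if there is a path from $Z$ to some node $p'$ such that $T_i\subseteq T_{p'}$ for all nodes $i$ of that path and of $Z$. It is *anchored* if it has both properties.

The first property plays the role of the message-connected $0$-cycles of [8]. The second is its counterpart for reception.

**Lemma 3.** If $W$ is the node set of a weakly connected subgraph of $\mathcal G$, then one of the sets $S_i,T_i$ with $i\in W$ contains all the others.

*Proof:* Choose a maximal set $A$ among them. Any of these sets that meets $A$ is contained in $A$. By (1), $S_i$ meets $T_i$, and $T_i$ meets $S_j$ for each edge $i\to j$. Containment in $A$ therefore propagates through the subgraph. ∎

The next two lemmas hold for every index code.

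**Lemma 4.** Suppose that $L\subseteq[n]$ contains no coverage-anchored cycle. For all $J\supseteq L\cup\bigcup_{i\in L}\mathcal X_i$ and all sender sets $\Sigma\supseteq\bigcup_{i\in L}T_i$,
$$\sum_{s\in\Sigma}H(Y_s)\ge|L|+H(Y_\Sigma\mid x_J).$$

*Proof:* We use induction on $|L|$, the empty case being subadditivity. Choose $p'\in L$ with $T_{p'}$ maximal, and let $L'=\{i\in L:T_i\subseteq T_{p'}\}$.

If $L'\ne L$, the receivers in $L\setminus L'$ hear no sender in $T_{p'}$. Apply induction to $(L',T_{p'})$ and to $(L\setminus L',\Sigma\setminus T_{p'})$, with the same $J$. Adding the inequalities and using subadditivity proves the claim.

If $L'=L$, some $i\in L$ has no incoming edge from $L$. Otherwise, walking backward from $p'$ would produce a coverage-anchored cycle. Apply induction to $L\setminus\{i\}$ and $J\setminus\{i\}$. Since receiver $i$ can decode,
$$H(Y_\Sigma\mid x_{J\setminus\{i\}})=1+H(Y_\Sigma\mid x_J),$$
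which completes the induction. ∎

**Lemma 5.** If $L$ meets every storage-anchored cycle, then $(Y_S,x_L)$ determines $x$.

*Proof:* Suppose that distinct $x,x'$ give the same transmissions and agree on $L$. Let $W$ be the set of positions where they differ. Choose $p\in W$ with $S_p$ maximal, and put $W'=\{i\in W:S_i\subseteq S_p\}$. Let $x''$ equal $x'$ on $W'$ and $x$ elsewhere.

A sender in $S_p$ stores no message of $W\setminus W'$, so it cannot distinguish $x''$ from $x'$. Any other sender stores no message of $W'$, so it cannot distinguish $x''$ from $x$. Hence $x''$ and $x$ give the same transmissions.

Each receiver in $W'$ must therefore know a message in $W'$. Walking forward from $p$ gives a storage-anchored cycle disjoint from $L$, a contradiction. ∎

**Theorem 2.** For a hierarchical network with one receiver per message and any finite field $\mathbb F_q$, the following are equivalent:

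1. $\mathcal G$ has an anchored cycle.
2. $N^q_{\rm opt}\le n-1$.
3. $N^*<n$.

These conditions can be tested in polynomial time.

*Proof:* *1) implies 2):* Reversing all edges and exchanging $S_i$ with $T_i$ transposes the fitting matrices and preserves (4). This is an instance of the reversibility of linear network codes; see [14]. It also exchanges the two kinds of anchoring.

Let $Z$ be anchored. By Lemma 3 and this symmetry, we may assume that some $p'\in Z$ satisfies $T_i\subseteq T_{p'}$ for all $i\in Z$. Stop the storage-anchoring path from $p$ at its first node in $Z$, and let $W$ be its union with $Z$. Each $i\in W$ has a successor $\sigma(i)$ along the path or cycle. Take column $i$ of $F$ to be $e_i-e_{\sigma(i)}$ for $i\in W$, and $e_i$ otherwise.

This fitting matrix has rank $n-1$. Its left kernel is spanned by the indicator of $W$, and its right kernel by the indicator of $Z$. Thus a set of rows loses one in rank exactly when it contains $W$. It follows that $\alpha_A=|\{i:S_i=A\}|$, except that $\alpha_{S_p}$ is smaller by one. Similarly, $\beta_A=|\{i:T_i=A\}|$, except that $\beta_{T_{p'}}$ is smaller by one. By (2),
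$$\mu_S=2(n-1)-(n-1)=n-1.$$

*2) implies 3):* This is immediate.

*3) implies 1):* Suppose that no cycle is anchored. Let $L$ be the set of nodes reachable from storage-anchored cycles, including the nodes of those cycles.

We claim that $L$ contains no coverage-anchored cycle $Z'$. Otherwise, take a storage-anchored cycle $Z$ and a path from $Z$ to $Z'$, and apply Lemma 3 to their union with $Z'$. If the largest set is some $S_i$, then $Z'$ is storage-anchored, because $i$ reaches $Z'$ within the union. If it is some $T_i$, then $Z$ is coverage-anchored, because $Z$ reaches $i$ within the union. Either case gives an anchored cycle.

No edge leaves $L$. Lemma 4 with $J=L$, followed by Lemma 5, now shows that every code satisfies
$$\sum_sN_s\ge|L|+H(Y_S\mid x_L)=n.$$

*The test:* For each pair $p,p'$, compute the nodes reachable from $p$ within $P_{S_p}$, and the nodes that reach $p'$ within $Q_{T_{p'}}$. An anchored cycle exists exactly when, for some pair, the intersection of these sets contains a cycle. ∎

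**Corollary 2.** For two senders and one receiver per message, coding helps if and only if $\mathcal G$ has a cycle of one of these types:

1. One sender stores all its messages and is heard by all its receivers.
2. It is reachable from a message stored at both senders, and it reaches a receiver that hears both senders.

*Proof:* The first type permits the usual single-sender cycle code, and the second type is anchored. Conversely, an anchored cycle is of the second type unless $S_p$ or $T_{p'}$ is a singleton. In that case, (1) makes it of the first type. ∎

**Example 2.** In [8, Example 6], $S_1=S_3=T_2=\{1,2\}$, $S_2=T_1=\{1\}$, and $T_3=\{2\}$. The edges are $1\to3$, $3\to1$, and $1\to2$. The cycle on $\{1,3\}$ is storage-anchored at node 1 and coverage-anchored at node 2. This explains why receiver 2 makes a saving possible although it has no side information.

### B. The Size of the Saving

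Call $W\subseteq[n]$ a *saving set* if the instance induced by $W$ has an anchored cycle. Let $\nu$ be the maximum of $\sum_Wy_W$ over nonnegative weights on saving sets, subject to $\sum_{W\ni i}y_W\le1$ for every $i$. If $\nu=0$, then $N^*=n$ by Theorem 2. Otherwise $\nu\ge1$.

The next theorem extends the single-sender estimate of [4]. We use region growing, as in [16], and the following theorem of Seymour [15]. If every fractional packing of directed cycles with unit node capacities has value at most $k$, where $k\ge1$, then $O(k\log(4k)\log\log(4k))$ nodes meet all cycles. Here $\log$ has base two.

**Theorem 3.** There is an absolute constant $c$ such that every hierarchical network with one receiver per message and $\nu\ge1$ satisfies
$$\nu\le n-N^*\le c\,\nu\log(4\nu)\log\log(4\nu).$$
The saving $\nu$ is attained by a vector linear code over every finite field.

*Proof:* Take a rational optimal packing, and choose $t$ so that all $ty_W$ are integers. Let each message have $t$ symbols. For every $W$, use the code of Theorem 2 on $ty_W$ fresh groups of symbols, and send all remaining symbols uncoded. This saves $t\nu$ symbols.

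For the upper bound, it suffices to find $O(\nu\log(4\nu)\log\log(4\nu))$ nodes meeting every saving set. We can then fix their messages and apply Theorem 2 to the remaining instance. By linear programming duality, there are node weights $w_i\ge0$ of total $\nu$ that give each saving set weight at least one.

*Step 1: Growing regions.* Process the clusters in order of nonincreasing size. At stage $A$, work in the graph induced by the nodes of $P_A$ not yet removed. Let $\delta(i)$ be the least weight of a path to $i$ from a node $p$ with $S_p=A$, counting both endpoints. Set $\delta(i)=\infty$ if there is no such path. Put
$$\Omega(\rho)=\{i:\delta(i)\le\rho\},\qquad C(\rho)=\{i:\delta(i)-w_i\le\rho<\delta(i)\}.$$
Within this graph, $\Omega(\rho)\cup C(\rho)$ contains every node with $S_p=A$ and every out-neighbor of $\Omega(\rho)$. Moreover,
$$g(\rho):=\int_0^\rho|C(r)|\,dr\le w\big(\Omega(\rho)\cup C(\rho)\big)\le\nu.$$

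Let $\kappa=6\ln(12\nu)$. Some $\rho\in(0,1/3]$ satisfies $|C(\rho)|\le\kappa g(\rho)$. Otherwise $|C(\rho)|\ge1$ throughout this interval, so $g(1/6)\ge1/6$. Also $g'\ge\kappa g$ almost everywhere on it, giving the contradiction $g(1/3)\ge e^{\kappa/6}/6=2\nu$.

Choose such a $\rho$. Set $\Omega_A=\Omega(\rho)$, mark the nodes of $C(\rho)$, and remove both sets. The sets removed at different stages are disjoint, so at most $\kappa\nu$ nodes are marked.

*Step 2: Locating the surviving cycles.* Suppose that a storage-anchored cycle and its path from $p$ avoid the marked nodes. Node $p$ is removed no later than stage $S_p$, so $p\in\Omega_A$ for some $A\supseteq S_p$.

Consider an edge $i\to j$ of the path or cycle, with $i\in\Omega_A$ and $A\supseteq S_p$. Since $S_j\subseteq A$, either $j\in\Omega_A$, or $j\in\Omega_{A'}$ for an earlier cluster $A'$. In the latter case $A'$ meets $A$, and hence contains it. The cluster thus never decreases as we follow the path and go around the cycle. It must be constant on the cycle, which therefore lies in one region $\Omega_A$.

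*Step 3: Meeting these cycles.* Repeat Step 1 on the whole reversed graph, with $T_i$ in place of $S_i$. This gives regions $\Omega'_B$ and at most $\kappa\nu$ further marked nodes. Every anchored cycle of the instance induced by the unmarked nodes lies in one of the disjoint sets $\Omega_A\cap\Omega'_B$.

Conversely, any cycle in such a set forms a saving set together with two paths, each of weight at most $1/3$. The cycle therefore has weight at least $1/3$. In the disjoint union of the graphs induced by these sets, every fractional cycle packing consequently has value at most $3\nu$. Seymour's theorem gives $O(\nu\log(4\nu)\log\log(4\nu))$ nodes meeting all their cycles. Together with the marked nodes, they meet every saving set. ∎

## V. Networks That Are Not Hierarchical

Two sender sets *cross* if they intersect and neither contains the other. The *union* of two instances on the same senders has disjoint messages and receivers, and no side information between its two parts.

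The fitting matrices of a union are block diagonal. Hence (4) implies that $N^q_{\rm opt}$ is additive under unions within a hierarchy. The same would follow from any formula $\min_F\Phi(F)$ with $\Phi$ additive on block diagonal matrices. This includes every fixed linear combination of ranks of submatrices selected by storage and coverage sets. Part 1) below rules out all such formulas once a crossing pair is allowed.

**Theorem 4.** Fix a finite field $\mathbb F_q$ and crossing sets $A,B\subseteq S$. Consider instances with one receiver per message in which every $S_i$ and $T_i$ is $A$, $B$, or a singleton.

1. $N^q_{\rm opt}$ is not additive under unions.
2. Deciding whether $N^q_{\rm opt}<n$ is NP-complete.
3. Some instance has $N^q_{\rm opt}=n$ and $N^*\le n-\frac12$.

*Proof:* Choose senders $1\in A\setminus B$, $2\in A\cap B$, and $3\in B\setminus A$. Our instances use only these three singletons. Each chosen sender can then take over the transmissions of all other senders in its part, and senders outside $A\cup B$ store nothing. We may therefore assume $S=\{1,2,3\}$, $A=\{1,2\}$, and $B=\{2,3\}$.

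*Part 1):* Let receivers 1 and 2 know each other's messages, with $S_1=\{1\}$, $S_2=B$, and $T_1=T_2=A$. Let receivers 3 and 4 know each other's messages, with $S_3=A$, $S_4=\{3\}$, and $T_3=T_4=B$.

Each pair alone needs two transmissions, because no sender stores both its messages. For the union, let senders 1, 2, and 3 transmit $x_1-x_3$, $x_3-x_2$, and $x_2-x_4$, respectively. The first pair obtains $x_1-x_2$, and the second obtains $x_3-x_4$. Three transmissions suffice.

*Part 2):* Membership in NP follows from Lemma 1. For hardness, we use a form of the forbidden pairs problem [17]. The input is an acyclic digraph on $V$, nodes $v_{\rm in},v_{\rm out}$, and a coloring $\chi:V\to\Gamma$. The question is whether some path from $v_{\rm in}$ to $v_{\rm out}$ is *rainbow*, meaning that it repeats no color.

We recall the reduction from 3SAT. Join in series one pair of parallel branches for each variable, representing its truth values, and one triple of parallel single-node branches for each clause. Give each literal occurrence its own color. Use this color on its clause node and on one node of the variable branch that makes the literal false. Give every junction node a new color. A rainbow path exists exactly when the formula is satisfiable.

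From the colored digraph, construct the following instance, with $v\in V$ and $\gamma\in\Gamma$. It has $n=3|V|+|\Gamma|+1$ messages.

| Message | Stored at | Its receiver hears | Its receiver knows |
|---|---|---|---|
| $c_v$ | $\{2,3\}$ | $\{1,2\}$ | $a_v$ |
| $a_v$ | $\{1\}$ | $\{1,2\}$ | $b_v$ |
| $b_v$ | $\{2,3\}$ | $\{3\}$ | $c_{v'}$ for each edge $v\to v'$, and $o$ if $v=v_{\rm out}$ |
| $u_\gamma$ | $\{1,2\}$ | $\{2\}$ | all $b_v$ with $\chi(v)=\gamma$ |
| $o$ | $\{3\}$ | $\{2,3\}$ | $c_{v_{\rm in}}$ |

Suppose that a rainbow path exists. For each node $v$ on it, make four transmissions:

- Sender 1 transmits $a_v-u_{\chi(v)}$.
- Sender 2 transmits $b_v-u_{\chi(v)}$ and $c_v-u_{\chi(v)}$.
- Sender 3 transmits $b_v-c_{v'}$, where $v'$ is the next node, or $b_v-o$ if $v$ is last.

The receivers of $a_v,b_v,c_v,u_{\chi(v)}$ decode from these four symbols. The receiver of $o$ obtains every $c_v-b_v$ along the path. Adding these to the listed symbols of sender 3 gives $c_{v_{\rm in}}-o$. Send all other messages uncoded. Since the colors on the path are distinct, the codelength is $n-1$.

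Conversely, take a linear code of codelength at most $n-1$. Let $\mathcal V_s$ be the span of the linear forms sent by sender $s$. For each message $y$, let $\phi_y$ be the form that its receiver computes, given by the corresponding column of the fitting matrix in Lemma 1. We have three dimension bounds.

- The forms $\phi_{b_v}\in\mathcal V_3$ are independent, so $\dim\mathcal V_3\ge|V|$.
- The forms $\phi_{a_v}$ show that $\mathcal V_1$ projects onto the $a$-coordinates, so $\dim\mathcal V_1\ge|V|$.
- The forms $\phi_{c_v}\in\mathcal V_1+\mathcal V_2$ show that $\mathcal V_2$ projects onto the $c$-coordinates. The kernel of this projection contains the independent forms $\phi_{u_\gamma}$, so $\dim\mathcal V_2\ge|V|+|\Gamma|$.

The bounds sum to $n-1$, so all are tight. In particular, the forms $\phi_{u_\gamma}$ span that kernel.

Write $\phi_{u_\gamma}=u_\gamma+\ell_\gamma$, where $\ell_\gamma$ involves only the $b_v$ of color $\gamma$. Write also
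$$\phi_{a_v}=a_v+\theta_vb_v=g_1+g_2,\qquad g_s\in\mathcal V_s.$$
Since sender 1 stores no $b$- or $c$-message, $g_2$ has zero $c$-part and has $b$-part $\theta_vb_v$. Hence $\theta_vb_v$ is a combination of the $\ell_\gamma$. These forms have disjoint supports. Thus $\theta_v\ne0$ forces $\ell_{\chi(v)}$ to be a nonzero multiple of $b_v$, and the nodes with $\theta_v\ne0$ have distinct colors.

The fitting matrix has unit diagonal and rank at most $n-1$. Its nonzero off-diagonal entries must therefore contain a cycle, since otherwise it could be ordered to be triangular. Every cycle of our side information graph passes through $o$ and traces a path from $v_{\rm in}$ to $v_{\rm out}$. Every node of the path so obtained has $\theta_v\ne0$, so the path is rainbow.

*Part 3):* Apply the construction to a single edge whose endpoints have the same color. Then $N^q_{\rm opt}=n=8$ by Part 2). Now let each message have two symbols, and treat the two symbols of $u_\gamma$ as messages for two different colors. The code above delivers them, together with the first symbols of the other seven messages, in eight transmissions. Sending the remaining seven symbols uncoded gives codelength $15/2$. ∎

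## VI. Conclusions

For hierarchical cellular networks, ranks of submatrices of the ordinary fitting matrix determine all achievable scalar linear sub-codelengths, for any number of senders and any finite field. With one receiver per message, anchored cycles determine whether any code helps, and their fractional packing determines the best saving up to logarithmic factors. One crossing pair of sender sets rules out additive rank formulas and makes saving a single transmission by a scalar linear code NP-complete.
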